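# The Price of Label-Blind Preconditioning for Exponentially Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdavi and Jin proposed an online Newton method for exp-concave losses whose matrix is built from the features alone. Their $O(d\log n/n)$ risk bound assumes that the second moment of the gradients dominates $\theta$ times that of the features. Empirical risk minimization is now known to need no such assumption. We ask whether label-blind preconditioning can also dispense with it, given better step sizes, better averaging and unlimited unlabeled data. It cannot. For the squared hinge loss in two dimensions, the best worst-case excess risk of such methods is $\Theta(\min\{1/(\theta n),1/\sqrt n\})$, although $O(1/n)$ is statistically attainable for every $\theta$. The lower bound holds for all stable step sizes, even if they are chosen adaptively with knowledge of the distribution, and for all averages of the iterates. For every smooth exp-concave classification loss, the assumption either holds automatically or cannot be dropped without incurring risk $\Omega(n^{-2/3})$. We also show that reweighting the original iterates gives risk $O((d+\log(1/\delta))/(\theta n))$ with probability $1-\delta$, with the assumption imposed only at the optimum.

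## 1 Introduction

We study one-pass learning of a linear classifier with an exponentially concave (exp-concave) loss. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent examples from a distribution $P$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,+1\}$. Let $\mathcal W=\{w:\|w\|\le R\}$. On $[-R,R]$, the loss $\ell$ is differentiable, $|\ell'|\le G$, and $e^{-\alpha\ell}$ is concave for some $\alpha>0$. We write
$$\mathcal L(w)=\mathbb E\,\ell(yw^\top x),\qquad w_*\in\arg\min_{w\in\mathcal W}\mathcal L(w),\qquad \mathcal E(w)=\mathcal L(w)-\mathcal L(w_*),$$
$$H=\mathbb E[xx^\top],\qquad \Sigma(w)=\mathbb E\big[\ell'(yw^\top x)^2xx^\top\big].$$

The online Newton method [2] preconditions with outer products of gradients. Mahdavi and Jin [1] use outer products of features instead, so their matrix never sees a label. Updates of this form are also used in generalized linear bandits [8, 9]. Assuming $\Sigma(w)\succeq\theta H$ throughout $\mathcal W$, the analysis in [1] gives excess risk $O(d\log n/(\theta n))$ with high probability.

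Later work removed $\theta$ for other algorithms. Both the original online Newton method [3] and empirical risk minimization [5] attain $O(d\log n/n)$ with high probability; see also [7]. For smooth losses, regularized empirical risk minimization attains $O(d/n)$ in expectation [4]. Under a local-norm condition, empirical risk minimization attains $O((d+\log(1/\delta))/n)$ [6].

This leaves open whether $\theta$ is a real cost of ignoring the labels in the matrix. There are reasons to expect that it is not. For least squares, averaged stochastic gradient descent (SGD) has a fast rate without any preconditioner [10]. For regular losses, averaging is asymptotically efficient without knowledge of the Hessian [11]. Nevertheless, we show that the cost is real. We determine it for the squared hinge loss, and we identify the classification losses for which it arises.

The closest lower bounds have a different scope. Uniform averaging can lose a logarithm on nonsmooth problems [12]. Averaged SGD can fail to be instance-optimal on quadratics with multiplicative noise [13]. A poorly chosen preconditioner hurts the last iterate under a standard schedule [14]. The bound in [15] involves the condition number of the loss, but it is statistical and applies to all estimators. We fix the loss, the dimension and the radius, and obtain a gap from the statistical rate that is polynomial in $n$ and holds for all stable step sizes and all averages. We know of no earlier bound of this kind.

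Our construction exploits the bias that gradient noise creates in a nonlinear recursion. For a constant step size $\mu$, this bias has order $\mu$ for smooth dynamics [16] and can have order $\sqrt\mu$ for nonsmooth dynamics [17]. Related effects cause drift along valleys [18] and the suboptimality of Q-learning [19]. We use a perturbed Lyapunov function, in the sense of [20], to show that no stable step-size rule escapes this bias.

## 2 The Algorithms

We consider the following family, where $\|w\|_Z^2=w^\top Zw$ and $M_i=\sum_{j\le i}x_jx_j^\top$.

> **Algorithm 1: Label-Blind Newton Method**
>
> **Input:** a matrix $A\succ0$, a number $b\ge0$, and a step-size rule. Set $w_1=0$.
>
> For $i=1,\dots,n$:
> 1. Choose $\eta_i\ge0$, and then receive $(x_i,y_i)$.
> 2. Set $Z_i=A+bM_i$ and $\nabla_i=y_i\ell'(y_iw_i^\top x_i)x_i$.
> 3. Set $w_{i+1}=\arg\min_{w\in\mathcal W}\ \eta_i\langle\nabla_i,w\rangle+\frac12\|w-w_i\|_{Z_i}^2$.
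>
> **Return** any point in the convex hull of $w_1,\dots,w_{n+1}$.

The parameters $A$ and $b$ may be arbitrary functions of $\ell,R,n,\theta$ and the marginal law of $x$. The step size $\eta_i$ may depend on the entire past, including the labels, and even on $P$. So may the output. When $\ell'$ is $L$-Lipschitz on $[-R,R]$, we call the method *stable* if, almost surely,
$$L\eta_i\,x_i^\top Z_i^{-1}x_i\le1\qquad\text{for all }i.\tag{1}$$
This is the preconditioned form of the usual condition $\eta_i\le1/L$.

Taking $A=aI$, $b=1$, a constant $\eta_i$ and the uniform average gives the method of [1]. Taking $b=0$ gives SGD with any fixed preconditioner computed from the feature distribution, such as exact whitening.

## 3 Main Results

We use the two assumptions of [1], each with a parameter $\theta>0$.

**Assumption I.** $\Sigma(w_*)\succeq\theta H$.

**Assumption II.** $\Sigma(w)\succeq\theta H$ for every $w\in\mathcal W$.

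A *classification loss* is a nonincreasing convex function $\ell:\mathbb R\to\mathbb R_+$ with $\ell'(0)<0$ that is exp-concave and has a Lipschitz derivative on every bounded interval. It is *flat* if $\ell'$ vanishes somewhere. In that case we rescale the argument so that the smallest zero of $\ell'$ is $1$. The squared hinge loss $(1-z)_+^2$ is flat, while the logistic and exponential losses are not.

**Lemma 1.** *If a classification loss is not flat, then every distribution satisfies Assumption II with $\theta=\ell'(R)^2>0$.*

*Proof.* The function $|\ell'|$ is nonincreasing, and $yw^\top x\le R$. ∎

Our first theorem keeps the iterates of [1], with different constants, and changes their average. Put $\beta=\frac12\min\{\alpha,1/(8GR)\}$.

**Theorem 1.** *Under Assumption I, run Algorithm 1 with $A=aI$, $b=1$ and $\eta_i=\eta=72/(\beta\theta)$. Let $\widehat w=\frac{2}{n(n+1)}\sum_{i=1}^n iw_i$. For every $t>0$, with probability at least $1-4e^{-t}$,*
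$$\mathcal E(\widehat w)\le\frac{8aR^2}{\eta n}+\frac{432\,G^2(d+t)}{\beta\theta n}.$$

The theorem does not require smoothness. For a smooth loss, the choice $a=L\eta$ makes the method stable, and the first term becomes $8LR^2/n$.

Our main result shows that the dependence on $\theta$ cannot be removed.

**Theorem 2.** *Let $\ell$ be a flat classification loss, $R\ge75$ and $d=2$. There are $c,\theta_0,n_0>0$, depending only on $\ell$ and $R$, with the following property. For all $n\ge n_0$ and $0<\theta\le\theta_0$, there are two distributions with the same feature marginal, both satisfying Assumption II with parameter $\theta$. For each $A\succ0$, one of them is such that, for every $b\ge0$ and every stable step-size rule, with probability at least $1/4$,*
$$\min_{w\in\operatorname{conv}\{w_1,\dots,w_{n+1}\}}\mathcal E(w)\ \ge\ c\min\Big\{\frac1{\sqrt\theta\,n},\ \frac1{n^{2/3}}\Big\}.$$
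*For the squared hinge loss, the right-hand side can be replaced by*
$$c\min\Big\{\frac1{\theta n},\ \frac1{\sqrt n}\Big\}.$$

**Corollary 1.**

*(i) For the squared hinge loss, in the range of Theorem 2, the minimax expected excess risk of stable label-blind Newton methods is $\Theta(\min\{1/(\theta n),1/\sqrt n\})$. This holds under either assumption.*

*(ii) For a classification loss, stable label-blind Newton methods can attain expected excess risk $O(d/n)$, uniformly over distributions and for each fixed radius, if and only if the loss is not flat.*

*Proof.* The lower bounds follow from Theorem 2, with $\theta\le1/n$ for (ii). The upper bounds of order $1/n$ follow by integrating the tail in Theorem 1, using Lemma 1 for (ii). Finally, averaged projected SGD has expected excess risk at most $R^2/(2\eta n)+\eta G^2/2$. This is $O(1/\sqrt n)$ for $\eta=\min\{1/L,R/(G\sqrt n)\}$. ∎

**Remark 1.** The squared hinge loss is exp-concave with $\alpha=1/(2(1+R)^2)$. On the distributions of Theorem 2, the gradient-based online Newton method therefore has risk $O(\log n/n)$ [3], and regularized empirical risk minimization has expected risk $O(1/n)$ [4], both uniformly in $\theta$. In the worst case, a label-blind matrix loses the entire benefit of exp-concavity. The hard distributions have finite support, and their optimum lies in the interior of $\mathcal W$.

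## 4 Analysis

This section gives the two main arguments. The supporting lemmas are proved in the appendices.

Both arguments use [2, Lemma 3]: for $z,z'\in[-R,R]$,
$$\ell(z)\ge\ell(z')+\ell'(z')(z-z')+\tfrac\beta2\ell'(z')^2(z-z')^2.$$
Taking expectations and using the optimality of $w_*$ gives
$$\mathcal E(w)\ge\tfrac\beta2\|w-w_*\|^2_{\Sigma(w_*)}\qquad(w\in\mathcal W).\tag{2}$$

### 4.1 Proof of Theorem 1

The linear weights come from the analysis of strongly convex SGD [21]. We may assume $H\ne0$, so that $\theta\le G^2$. Put $m=\beta\theta/2$. Then $\eta=36/m$ and $mR\le G/32$. Define
$$e_i=w_i-w_*,\qquad S=\sum_{i=1}^n\frac in\mathcal E(w_i),\qquad V=\sum_{i=1}^n\frac in\|e_i\|_H^2.$$
By (2) and Assumption I, $V\le S/m$.

Projection in the $Z_i$-norm is nonexpansive, so
$$2\eta\langle\nabla_i,e_i\rangle\le\|e_i\|^2_{Z_i}-\|e_{i+1}\|^2_{Z_i}+\eta^2G^2x_i^\top Z_i^{-1}x_i.$$
Multiply by $i/n$ and sum. Convexity and the inequality $iZ_i-(i-1)Z_{i-1}\preceq aI+M_i+ix_ix_i^\top$ give
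$$2\eta S\le4aR^2+\Delta_1+\Delta_2+\eta^2G^2\Delta_3+2\eta\Delta_4,\tag{3}$$
where
$$\Delta_1=\frac1n\sum_i\|e_i\|_{M_i}^2,\qquad\Delta_2=\sum_i\frac in(x_i^\top e_i)^2,$$
$$\Delta_3=\sum_i\frac inx_i^\top Z_i^{-1}x_i,\qquad\Delta_4=\sum_i\frac in\langle\nabla\mathcal L(w_i)-\nabla_i,e_i\rangle.$$

**Lemma 2.** *Each of the following holds with probability at least $1-e^{-t}$:*
$$\Delta_1\le16V+64R^2(d+1+t),\qquad\Delta_2\le2V+4R^2t,$$
$$\Delta_3\le2d+t,\qquad\Delta_4\le\frac{mV}4+\frac{4G^2t}m.$$

Substitute these bounds in (3). The terms containing $V$ total $(18+\eta m/2)V\le\eta S$. Since $R\le\eta G/1152$, we obtain
$$\eta S\le4aR^2+128R^2(d+t)+\eta^2G^2\big(2d+t+\tfrac29t\big)\le4aR^2+3\eta^2G^2(d+t).$$
Convexity gives $\mathcal E(\widehat w)\le2S/(n+1)$, which proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $q=4$ for the squared hinge loss and $q=3$ otherwise. Constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\ell$ and $R$. The parameter $\varepsilon>0$ is sufficiently small in terms of $\ell$ and $R$.

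Multiplying features by $3$ and dividing classifiers by $3$ preserves the margins, the family of algorithms and (1). We may therefore allow $\|x\|\le3$ and take $\mathcal W$ to have radius $D=R/3\ge25$. Write $w=(u,v)$ and $g=-\ell'$. The function $g$ is nonincreasing and is positive exactly on $(-\infty,1)$. It satisfies $g(z)\le L(1-z)_+$ on $[-R,R]$.

The intuition is as follows. The risk will have a valley along the $v$-axis, with slope of order $\varepsilon^2$ toward the optimum. Steps of size $\mu$ make $u$ fluctuate, which creates an opposing force of order $\varepsilon\mu$, or $\varepsilon\sqrt\mu$ for the squared hinge loss. Progress thus requires $\mu\lesssim\varepsilon^{q-2}$, and with such steps it takes $\varepsilon^{-q}$ rounds to travel along the valley.

We begin with a one-dimensional construction. For a random triple $(s,\tau,y)$, define
$$\rho(u)=y\,g(ysu),\qquad F(u)=\mathbb E[s\rho(u)],\qquad h(u)=\mathbb E[\tau\rho(u)].$$

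**Lemma 3.** *There are $u_*\in(0,1)$, $\gamma>0$ and a random triple with the following properties. The pair $(s,y)$ has support $\{(1,1),(1,-1),(2,1)\}$. Given $(s,y)$, the variable $\tau$ is uniform on two points at distance $2$. Moreover,*
$$F(u_*)=h(u_*)=0,\qquad h(u)\le-\gamma(u-u_*)^2\quad(|u|\le D).$$
*For the squared hinge loss we also have $h(u)\le-|u-u_*|/2$.*

To sample from $P_\varepsilon$, draw this triple and toss a fair coin to choose between

- an *informative* example, with $x=(s-20\varepsilon\tau/u_*,\ \varepsilon\tau)$ and label $y$;
- a *decoy*, with $x=(\varepsilon\tau,\ s-20\varepsilon\tau/u_*)$ and label $+1$.

Let $P'_\varepsilon$ be obtained by exchanging the two coordinates. The two distributions have the same feature marginal. By symmetry, it suffices to treat $P_\varepsilon$ when $A_{11}\le A_{22}$.

**Lemma 4.** *The distribution $P_\varepsilon$ has optimum $w_*=(u_*,20)$. It satisfies Assumption II with parameter $c_1\varepsilon^2$ for a constant $c_1>0$, and $\mathcal E(w)\ge c\varepsilon^2$ whenever $w\in\mathcal W$ and $v\le10$.*

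**Theorem 3.** *There is a constant $c_2\in(0,1]$ such that the following holds with $N=\lfloor c_2\varepsilon^{-q}\rfloor$. If $A_{11}\le A_{22}$, then every stable run on $P_\varepsilon$ satisfies $\max_{i\le N+1}v_i\le10$ with probability at least $3/10$.*

Here the step sizes may be predictable with respect to any filtration $(\mathcal F_i)$ for which the $i$th draw is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

We first deduce Theorem 2. Set
$$\varepsilon=\max\{(\theta/c_1)^{1/2},n^{-1/q}\},\qquad\pi=\frac N{20n}\le1.$$
Draw an example from $P_\varepsilon$ with probability $\pi$, and otherwise use $(x,y)=(0,1)$. This multiplies $\Sigma(w)$, $H$ and $\mathcal E$ by $\pi$, so Assumption II still holds with parameter $\theta$.

A zero example changes neither the iterate nor the matrix. The nonzero rounds, continued with zero step sizes after time $n$, therefore form a run covered by Theorem 3. By Markov's inequality, at most $N$ of the first $n$ examples are nonzero with probability at least $19/20$. Thus, with probability at least $1/4$, the convex hull of the iterates lies in $\{v\le10\}$. On that set the excess risk is at least
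$$c\pi\varepsilon^2\ge\frac{c'\varepsilon^{2-q}}n\ge c''\min\Big\{\frac{\theta^{1-q/2}}n,\ n^{-2/q}\Big\}.$$
This proves Theorem 2.

*Proof of Theorem 3.* The next lemma bounds the progress of one step, whatever its size, up to a term that will telescope.

**Lemma 5.** *For every $K\ge1$ and all sufficiently small $\varepsilon$, there is a convex function $f$ with $f(u_*)=0$ and $|f'(u)|\le C(1+|u|)$ such that, for all $|u|\le D$ and $\mu\ge0$,*
$$\mathbb E\big[\mu\tau\rho(u)-f(u+\mu s\rho(u))+f(u)\big]+K\varepsilon\mu\le-c\mu^2+C_K\varepsilon^{q-1}.$$
*The constants $c$ and $C$ do not depend on $K$.*

To apply it, write
$$\eta_iZ_i^{-1}=\mu_i\begin{pmatrix}1&r_i\\r_i&r_i^2+\kappa_i\end{pmatrix},$$
where
$$\mu_i=\eta_i(Z_i^{-1})_{11},\qquad r_i=-\frac{(Z_i)_{12}}{(Z_i)_{22}},\qquad\kappa_i=\frac1{(Z_i)_{22}(Z_i^{-1})_{11}}.$$
Let $\rho_i=y_ig(y_iw_i^\top x_i)$. The optimality condition for the update is
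$$w_{i+1}=w_i+\eta_iZ_i^{-1}(\rho_ix_i-\lambda_iw_{i+1}),$$
where $\lambda_i\ge0$, and $\lambda_i>0$ only if $\|w_{i+1}\|=D$. In coordinates,
$$u_{i+1}=\widetilde u_i-\lambda_i\mu_i(u_{i+1}+r_iv_{i+1}),\qquad\widetilde u_i=u_i+\mu_i\rho_i(x_{i,1}+r_ix_{i,2}),\tag{4}$$
$$v_{i+1}-v_i=r_i(u_{i+1}-u_i)+\mu_i\kappa_i(\rho_ix_{i,2}-\lambda_iv_{i+1}).\tag{5}$$

Let $\mathcal A_i$ be the event that, for every $j\le i$, at least $j/4$ of the first $j$ examples are decoys. The fraction of informative examples is a nonnegative reverse martingale with mean $1/2$. Doob's inequality therefore gives $\Pr(\mathcal A_N)\ge1/3$. Let $i_0$ be the first informative round, and define
$$\bar\mu_i=\eta_i(Z_{i-1}^{-1})_{11},\qquad\delta_i=b\,x_i^\top Z_{i-1}^{-1}x_i.$$

**Lemma 6.**

*(a) On $\mathcal A_i$, we have $\kappa_i\le72$ and $r_i=r_i'+r_i''$ with $|r_i''|\le C\varepsilon$. The sequence $r_i'$ has constant sign, and $|r_i'|$ is nonincreasing and at most $1$.*

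*(b) On $\mathcal A_{i-1}\cap\{i>i_0\}$, we have $\delta_i\le18$ and $\bar\mu_i\le C$. The ratios $\mu_i/\bar\mu_i$ (if $\eta_i>0$) and $\kappa_i/\kappa_{i-1}$ lie in $[(1+\delta_i)^{-1},1+\delta_i]$.*

*(c) On $\mathcal A_N$, we have $\sum_{i=2}^N|r_i''-r_{i-1}''|\le C\varepsilon\log N$ and $\sum_{i_0<i\le N}\delta_i\le C\log N$.*

Suppose that round $i>i_0$ is informative and that $\mathcal A_{i-1}$ holds. Put $\bar\rho_i=y_ig(y_is_iu_i)$ and
$$\xi_i=\kappa_{i-1}\big[\bar\mu_i\tau_i\bar\rho_i-f(u_i+\bar\mu_is_i\bar\rho_i)+f(u_i)+K\varepsilon\bar\mu_i\big].$$
In all other cases put $\xi_i=0$. In the first case, $\rho_i=\bar\rho_i+O(\varepsilon)$, so (4) and Lemma 6 give, on $\mathcal A_N$,
$$u_{i+1}=u_i+\bar\mu_is_i\bar\rho_i+O(\varepsilon\bar\mu_i+\delta_i+\lambda_i\mu_i),$$
$$\mu_i\kappa_i\tau_i\rho_i=\kappa_{i-1}\bar\mu_i\tau_i\bar\rho_i+O(\kappa_{i-1}\varepsilon\bar\mu_i+\delta_i).$$
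Neither these implicit constants nor the bound on $f'$ depends on $K$. We can therefore fix a constant $K$ large enough that
$$\mu_i\kappa_i\tau_i\rho_i\le\xi_i+\kappa_{i-1}\big(f(u_{i+1})-f(u_i)\big)+C\delta_i+C\lambda_i\mu_i\kappa_i.\tag{6}$$

Next we bound sums of the $\xi_i$. The quantities $u_i,\bar\mu_i,\kappa_{i-1}$ and the event $\mathcal A_{i-1}\cap\{i>i_0\}$ are $\mathcal F_{i-1}$-measurable. On this event, $|\xi_i|\le C\kappa_{i-1}\bar\mu_i$. Lemma 5 and Hoeffding's lemma give, for $\nu>0$,
$$\log\mathbb E[e^{\nu\xi_i}\mid\mathcal F_{i-1}]\le\frac{\nu\kappa_{i-1}}2\big(-c\bar\mu_i^2+C\varepsilon^{q-1}\big)+C\nu^2\kappa_{i-1}^2\bar\mu_i^2.$$
Since $\kappa_{i-1}\le72$, a small constant $\nu$ makes this at most $C_0\varepsilon^{q-1}$. The same bound holds off the event, where $\xi_i=0$. Set $c_2=\min\{1,\nu/(2C_0)\}$. By Markov's inequality and a union bound,
$$\sum_{i=j}^k\xi_i\le\frac1\varepsilon\qquad\text{for all }1\le j\le k\le N,\tag{7}$$
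except with probability $N^2e^{-\nu/(2\varepsilon)}\le1/30$. Hence $\mathcal A_N$ and (7) hold together with probability at least $3/10$.

Assume that both hold, and suppose that the conclusion fails. Let $k\le N$ be the first index with $v_{k+1}>10$. Let $j\le k$ be the last index with $v_j\le2$. Then $v_{i+1}>2$ for $j\le i\le k$.

**Lemma 7.** *Every decoy round $i\in[j,k]$ has $w_{i+1}=w_i$. Moreover,*
$$\sum_{i=j}^kr_i(u_{i+1}-u_i)\le4+C\varepsilon\log N.$$

Sum (5) over the informative rounds in $[j,k]$, where $x_{i,2}=\varepsilon\tau_i$, and apply (6). The terms are bounded as follows.

- The error $C\varepsilon\lambda_i\mu_i\kappa_i$ is absorbed by $-\lambda_i\mu_i\kappa_iv_{i+1}$, because $v_{i+1}>2$.
- Decoy rounds do not change $f(u_i)$, and $|\kappa_i-\kappa_{i-1}|\le C\delta_i$ for $i>i_0$. Summation by parts therefore bounds the terms containing $f$ by $C\varepsilon\log N$.
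- The terms containing $\delta_i$ contribute at most $C\varepsilon\log N$.
- In round $i_0$, to which (6) does not apply, (1) gives $\mu_{i_0}\le C$. The second term of (5) is then at most $C\varepsilon$.

Together with Lemma 7 and (7), these bounds give
$$v_{k+1}-v_j\le4+\varepsilon\sum_{i=j}^k\xi_i+C\varepsilon\log N\le6.$$
Thus $v_{k+1}\le8$, a contradiction. ∎

## 5 Conclusions and Future Work

The parameter $\theta$ in [1] measures a real cost of label-blind preconditioning. For the squared hinge loss, the risk is larger than $1/n$ by a factor of order $\min\{1/\theta,\sqrt n\}$. Among classification losses, a distribution-free fast rate is possible exactly when Assumption II holds automatically. The factor $\log n$, and the need for the assumption away from the optimum, can both be removed.

Our lower bounds are two-dimensional, so they do not show that the product $d/\theta$ in Theorem 1 is necessary. We also do not know whether $n^{-2/3}$ is attainable for very smooth flat losses. Finally, Theorem 2 does not cover steps that violate (1), momentum, extrapolation outside the convex hull, or label-blind matrices whose shape varies freely over time.

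## References

[1] M. Mahdavi and R. Jin. Excess risk bounds for exponentially concave losses. arXiv, 2014.

[2] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[3] M. Mahdavi, L. Zhang and R. Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. COLT, 2015.

[4] T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.

[5] N. Mehta. Fast rates with high probability in exp-concave statistical learning. AISTATS, 2017.

[6] N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. COLT, 2023.

[7] D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv, 2023.

[8] L. Zhang, T. Yang, R. Jin, Y. Xiao and Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. ICML, 2016.

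[9] K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: Online computation and hashing. NeurIPS, 2017.

[10] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.

[11] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[12] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

[13] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[14] S. Vary, T. Farghly, I. Kuzborskij and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

[15] Q. Chen, S. Ding and C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.

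[16] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

[17] Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

[18] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[19] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.

[20] H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[21] S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv, 2012.

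[22] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

## Appendix A. Proof of Lemma 2

Let $X_i\in[0,B]$ be an adapted sequence. Since $e^z\le1+2z$ on $[0,1]$, with probability at least $1-e^{-t}$,
$$\sum_iX_i\le2\sum_i\mathbb E[X_i\mid\text{past}]+Bt.\tag{8}$$
Taking $B=4R^2$ gives the bound on $\Delta_2$.

For $\Delta_3$ we reverse time, as is done for leave-one-out errors in [22]. Let $\mathcal G_i$ be generated by the multiset $\{x_1,\dots,x_i\}$ and by $x_{i+1},\dots,x_n$. The variable $x_i^\top Z_i^{-1}x_i\in[0,1]$ is $\mathcal G_{i-1}$-measurable. By exchangeability, its mean given $\mathcal G_i$ is $\operatorname{tr}(Z_i^{-1}M_i)/i\le d/i$. Applying (8) along $\mathcal G_n\subseteq\dots\subseteq\mathcal G_0$ gives $\Delta_3\le2d+t$.

The summands of $\Delta_4$ are martingale differences bounded by $4GR$, and their conditional variances sum to at most $G^2V$. Put $\nu=m/(4G^2)\le1/(4GR)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\Delta_4\le\nu G^2V+t/\nu$ with probability at least $1-e^{-t}$.

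For $\Delta_1$, define
$$Q_i=\sup_{\|e\|\le2R}\big(\|e\|_{M_i}^2-16i\|e\|_H^2\big).$$
Fix $z>0$ and choose $r>0$ with $ir^2=2R^2(2d+z)$. The unit ball of the norm $\|e\|_\circ=\max\{\|e\|/(2R),\|e\|_H/r\}$ contains a $1/2$-net of size at most $5^d\le e^{2d}$. By (8), with probability at least $1-e^{-z}$, every net point satisfies $\|e\|^2_{M_i}\le4ir^2$.

The supremum of a seminorm over the ball is at most twice its maximum over the net. Hence $\|e\|^2_{M_i}\le16ir^2\|e\|_\circ^2$ for all $e$, and so $Q_i\le32R^2(2d+z)$. Integrating this tail gives $\mathbb E\exp(Q_i/(64R^2))\le2e^d$. By Jensen's inequality, the same bound holds for $\bar Q=\frac1n\sum_iQ_i$. Since $\Delta_1\le16V+\bar Q$, Markov's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 3

We first find $u_*$ and a function
$$h(u)=a_1g(u)+a_2g(-u)+a_3g(2u)\tag{9}$$
with the required properties. We then construct the triple.

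For the squared hinge loss, take $u_*=1/2$ and $(a_1,a_2,a_3)=(3/4,-1/4,-1)$. Then $h(u)$ equals $(5u-1)/2$ for $u\le-1$, equals $-|2u-1|$ on $[-1,1]$, and equals $-(1+u)/2$ for $u\ge1$. Thus $h(u_*)=0$ and $h(u)\le-|u-u_*|/2$. The quadratic bound on $[-D,D]$ follows.

For a general flat loss, define
$$\psi(u)=g(u)+g(-u)\ge g(0),\qquad\chi(u)=\frac{g(u)}{\psi(u)},\qquad\varphi(u)=\frac{\chi(u)^2}4-\frac{g(2u)}{\psi(u)}.$$
For $u\le0$ we have $g(2u)\ge g(u)\ge\psi(u)/2$, so $\varphi(u)\le-1/4$. Also, $\varphi(1/2)>0$, and $\varphi(u)=0$ for $u\ge1$. Hence $\varphi$ attains its maximum at some $u_*\in(0,1)$. Write $\chi_*=\chi(u_*)$ and set
$$h(u)=\psi(u)\Big[\varphi(u)-\varphi(u_*)-\tfrac14(\chi(u)-\chi_*)^2\Big].$$
Expanding the square gives
$$h(u)=-g(2u)+\tfrac12\chi_*g(u)-\big(\varphi(u_*)+\tfrac14\chi_*^2\big)\psi(u),$$
which has the form (9). Clearly $h(u_*)=0$ and $h(u)\le-g(0)(\chi(u)-\chi_*)^2/4$.

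Exp-concavity gives $g'\le-\alpha g^2$ almost everywhere on $[-R,R]$. Therefore, almost everywhere,
$$\chi'(u)=\frac{g'(u)g(-u)+g(u)g'(-u)}{\psi(u)^2}\le-\frac{\alpha g(u)g(-u)}{\psi(u)}.$$
The Lipschitz function $\chi$ is thus nonincreasing, with derivative bounded away from zero near $u_*$. It follows that $|\chi(u)-\chi_*|\ge c|u-u_*|$ on $[-D,D]$, which proves the quadratic bound.

Finally, assign positive probabilities $p_1,p_2,p_3$ to $(s,y)=(1,1),(1,-1),(2,1)$ so that
$$p_1g(u_*)+2p_3g(2u_*)=p_2g(-u_*).$$
This is possible because $g(\pm u_*)>0$, and it gives $F(u_*)=0$. In the three cases let $\tau$ equal $a_1/p_1$, $-a_2/p_2$ and $a_3/p_3$, respectively, plus an independent uniform sign. Then $\mathbb E[\tau\rho(u)]$ equals (9). ∎

## Appendix C. Proof of Lemma 4

At $w_*=(u_*,20)$, an informative example has margin exactly $ysu_*$, and a decoy has margin greater than $1$. Hence
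$$\nabla\mathcal L(w_*)=-\tfrac12\big(F(u_*)-20\varepsilon h(u_*)/u_*,\ \varepsilon h(u_*)\big)=0.$$
Since $\|w_*\|<D$, this point is an interior optimum.

Given $w\in\mathcal W$, choose the label $y$ with $yu\le0$. The two informative atoms $x,x'$ with $s=1$ and this label have margins at most $C\varepsilon\le1/2$. Their determinant has absolute value $2\varepsilon$, so $xx^\top+x'x'^\top\succeq(4\varepsilon^2/18)I$. As $g(1/2)>0$, we get $\Sigma(w)\succeq c\varepsilon^2I$. Assumption II follows from $H\preceq9I$, and the risk bound follows from (2). ∎

## Appendix D. Proof of Lemma 5

Write $U=u-u_*$, and let $T_f$ denote the expectation in the lemma. With $B_f(u,z)=f(u+z)-f(u)-f'(u)z\ge0$,
$$T_f=\mu\big(h(u)-f'(u)F(u)\big)-\mathbb E\,B_f(u,\mu s\rho(u)).$$
We have $|F(u)|\le4L|U|$. Also, $|s\rho(u)|\ge g(0)$ with probability at least $p=\min\{p_1,p_2\}$, because one of the two labels has nonpositive margin.

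Take $f_1(u)=\gamma U^2/(8L)$. Then $h-f_1'F\le0$, so $T_{f_1}\le-c_3\mu^2$ with $c_3=\gamma pg(0)^2/(8L)$. Since
$$K\varepsilon\mu\le\frac{c_3\mu^2}2+\frac{K^2\varepsilon^2}{2c_3},$$
this proves the case $q=3$.

For the squared hinge loss, let $0<\sigma\le1$. Define $f_2$ by $f_2(u_*)=0$ and
$$f_2'(u)=\frac1{16L}\max\Big\{-1,\min\Big\{1,\frac U{2\sigma}\Big\}\Big\}.$$
Then $h-f_2'F\le-|U|/4$. If $|U|\ge\sigma$, it follows that $T_{f_2}\le-\mu\sigma/4$.

If $|U|<\sigma$, then $f_2''=1/(32L\sigma)$ on $[u-\sigma,u+\sigma]$, so
$$B_{f_2}(u,z)\ge\frac{|z|\min\{\sigma,|z|\}}{64L\sigma}.$$
As $g(0)=2$, this gives $T_{f_2}\le-c_4\min\{\mu,\mu^2/\sigma\}$ with $c_4=p/(64L)\le1/4$.

Both $\mu$ and $\mu^2/\sigma$ are at least $\mu\sigma-\sigma^3$. In either case, therefore, $T_{f_2}\le-c_4(\mu\sigma-\sigma^3)$. Choosing $f=(f_1+f_2)/2$ and $\sigma=2K\varepsilon/c_4$ yields
$$T_f+K\varepsilon\mu\le-\tfrac12c_3\mu^2+\tfrac12c_4\sigma^3,$$
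which proves the case $q=4$. ∎

## Appendix E. Proof of Lemma 6

On $\mathcal A_i$,
$$(M_i)_{22}\ge i/8,\qquad(M_i)_{11}\le9i,\qquad|(M_i)_{12}|\le C\varepsilon i.$$
Since $A_{11}\le A_{22}$, we get $\kappa_i\le(Z_i)_{11}/(Z_i)_{22}\le72$. Set
$$r_i'=-\frac{A_{12}}{(Z_i)_{22}},\qquad r_i''=-\frac{b(M_i)_{12}}{(Z_i)_{22}}.$$
Part (a) follows because $|A_{12}|\le A_{22}$ and $(Z_i)_{22}$ is nondecreasing. The first bound in (c) follows from
$$|r_i''-r_{i-1}''|\le\frac{b|x_{i,1}x_{i,2}|+b|r_{i-1}''|x_{i,2}^2}{(Z_i)_{22}}\le\frac{C\varepsilon}i.$$

On $\mathcal A_{i-1}\cap\{i>i_0\}$, both kinds of example have appeared by time $i_0$. Hence $M_{i-1}\succeq M_{i_0}\succeq I/2$ and $\delta_i\le18$. The ratio bounds follow from $Z_{i-1}\preceq Z_i\preceq(1+\delta_i)Z_{i-1}$.

Because $\eta_i$ is chosen before the independent draw of $x_i$, condition (1) holds for every possible value of $x_i$. For an informative atom $x$, the Sherman–Morrison formula then gives
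$$\frac{19}L\ge\eta_ix^\top Z_{i-1}^{-1}x\ge\bar\mu_i\langle x,(1,r_{i-1})\rangle^2\ge\frac{\bar\mu_i}4.$$
This proves (b).

Finally, if $i_0<N$, then $Z_N\preceq(1+18N)Z_{i_0}$. Therefore
$$\sum_{i_0<i\le N}\delta_i\le C\sum_{i_0<i\le N}\log(1+\delta_i)=C\log\frac{\det Z_N}{\det Z_{i_0}}\le C\log N.\qquad∎$$

## Appendix F. Proof of Lemma 7

Consider a decoy round, and put $z=w_{i+1}-w_i$. If $\rho_i=0$, then $z=0$. Otherwise $w_i^\top x_i<1$, and optimality of the update gives $\|z\|_{Z_i}^2\le\eta_i\rho_ix_i^\top z$. By Cauchy–Schwarz and (1),
$$x_i^\top z\le\rho_i/L\le1-w_i^\top x_i.$$
Thus $w_{i+1}^\top x_i\le1$, which forces $v_{i+1}\le2$. This is impossible for $i\in[j,k]$, so the first claim holds.

In an informative round, put $s_i'=x_{i,1}+r_ix_{i,2}=s_i+O(\varepsilon)$. Condition (1) gives $L\mu_is_i'^2\le1$. Moreover,
$$|\rho_i|\le L(1+C\varepsilon-s_i'y_iu_i)_+\le Ls_i'(2-y_iu_i)_+.$$
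Hence $0\le y_i(\widetilde u_i-u_i)\le(2-y_iu_i)_+$, and so
$$\min\{u_i,-2\}\le\widetilde u_i\le\max\{u_i,2\}.\tag{10}$$
In every round, (4) shows that
$$u_{i+1}\text{ is a convex combination of }\widetilde u_i\text{ and }-r_iv_{i+1}.\tag{11}$$

By Lemma 6 and summation by parts, $\sum_{i=j}^kr_i''(u_{i+1}-u_i)\le C\varepsilon\log N$. It remains to bound the corresponding sum for $r_i'$ by $4$. We treat $r_i'\ge0$. The other case follows by changing the signs of $u_i$, $r_i$ and $x_{i,1}$, which preserves (4), (10) and (11).

For $i\in[j,k]$ we have $-r_iv_{i+1}\le C\varepsilon$. The first claim, (10) and (11) then give $u_{i+1}\le\max\{u_j,2\}$. Since $r_i'$ is nonincreasing, summation by parts yields
$$\sum_{i=j}^kr_i'(u_{i+1}-u_i)\le r_j'(2-u_j)_+.\tag{12}$$
If $r_j'\le2/D$, the right-hand side is at most $4$.

Otherwise $r_i'>2/D$ for all $i\le j$, and hence $1/D\le r_i\le2$. We show by induction from $u_1=0$ that $u_i\ge-2$ for $i\le j$. Suppose that $i<j$ and $u_i\ge-2$. In an informative round, (10) gives $\widetilde u_i\ge-2$. In a decoy round, $\rho_i\ge0$ and $x_{i,1}+r_ix_{i,2}\ge0$, so the same bound holds.

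If $u_{i+1}<-2$, then $\lambda_i>0$, and (11) gives $-r_iv_{i+1}\le u_{i+1}<0$. By the choice of $k$, we have $v_{i+1}\le10$. Thus $0<v_{i+1}\le10$ and $|u_{i+1}|\le20$. This gives $\|w_{i+1}\|<25\le D$, contradicting $\lambda_i>0$.

Therefore $u_j\ge-2$, and the right-hand side of (12) is again at most $4$. ∎
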